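# Universality of block thresholding and the linearity of maximal spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The maximal space, or maxiset, of an estimator is the set of all functions which it estimates at a prescribed rate for a prescribed loss. Cohen, DeVore, Kerkyacharian and Picard [7] computed it for local, global and block thresholding, and each time found a linear space of weak type. They also raised two questions about nonlinear methods in general. How much can the maximal space change from one method to another? And must it be linear, or can two functions be estimated at the rate $n^{-\alpha}$ and their sum only at a slower rate $n^{-\beta}$?

We study both questions for *arbitrary* estimators. The answers depend on one property. A set of functions is *solid* if it is stable under changing the signs and decreasing the moduli of wavelet coefficients. Besov, Triebel–Lizorkin and weak Besov spaces are solid, and so are their intersections, unions and sums.

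- **On solid sets, block thresholding is universal.** Take an $L_p$ loss, $1<p<\infty$, or any other norm for which the basis is unconditional. For any estimator there is a system of overlapping blocks, independent of $n$, such that thresholding these blocks achieves the same rate on every solid subset of the estimator's maximal space. No logarithm is lost, and the maximal space of the thresholding estimator is a linear space of weak type. This holds simultaneously for all rates at which the given estimator is not saturated. A variant covers the saturated case.

- **On other sets, linearity has an exact price.** If some estimator achieves the rate $n^{-\alpha}$ in $L_p$ on a set of bounded functions, then the linear span of this set can be estimated at the rate $n^{-\beta}$, where
$$\frac1\beta=\frac1\alpha+|p-2|. \tag{1}$$
In general no estimator does better, even on sums of two functions.

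Some remarks will place these results.

- Under a tail condition, local thresholding is known to come within a logarithmic factor of the minimax risk on solid classes [8, 9]. The comparison of wavelet methods by maximal spaces takes place inside this factor. It has been carried out for particular rules or within prescribed families of rules [1, 2, 3, 4, 13]. Here the competitor is any measurable procedure.

- For the $L_2$ loss, minimax risks are known up to constants for quadratically convex solid sets [10], and much more generally through entropy [15, 18]. For other norms, polyhedral estimators are nearly optimal on certain convex sets [12]. Theorem 3 gives the minimax risk up to constants for every solid class, convex or not, and every unconditional norm.

- The general theorems of [7] use only moment and concentration properties of the noise. In the same spirit, we ask that a rate hold for every subgaussian noise. Gaussian white noise alone is enough for the $L_2$ loss, and for (1). Section 5 shows that it is not enough in general.

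### 1.1 Wavelets

Let $(\psi_i)_{i\ge1}$ be an orthonormal basis of $L_2[0,1]$, and identify $f$ with its coefficient sequence $(f_i)$. Moduli, minima $\wedge$ and inequalities between sequences are understood coordinatewise. We write $f_I$ for the sequence equal to $f$ on $I$ and to zero elsewhere. A set $K$ is solid if $f\in K$ and $|g|\le|f|$ imply $g\in K$.

Until §6, the loss is a norm on finitely supported sequences such that
$$|g|\le|f|\ \Longrightarrow\ \|g\|\le\|f\|.$$
It is extended to all sequences by $\|f\|=\sup_d\|f_{\{1,\dots,d\}}\|$, and $V=\{f\in\ell_2:\|f\|<\infty\}$. For a sufficiently regular wavelet basis this covers, up to equivalence, the Besov norms and the $L_p$ norms with $1<p<\infty$, the latter through the square function [14].

### 1.2 A simple example

Suppose that $f$ has $k$ nonzero coefficients, all among the first $d$, and take the $L_2$ loss. Local thresholding has squared error of order $k\log d/n$.

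Now give every nonempty $I\subset\{1,\dots,d\}$ the weight $w(I)=|I|\log(e^2d/|I|)$. Since $\sum e^{-w(I)}\le1$, with high probability the noise has energy $O(w(I)/n)$ on all these sets at once. The part of $f$ that can be confused with noise then has energy $O(k\log(e^2d/k)/n)$. If the support is known to be a rooted subtree of the dyadic tree, we can use only such subtrees, with $w(I)=3|I|$, and obtain $O(k/n)$.

Such weights are familiar from model selection for the $L_2$ loss [5]. Our main result says that on solid sets, for every loss of §1.1, this is the only way to improve on local thresholding. Whatever an estimator achieves is explained by suitable weights.

### 1.3 Contents of the paper

The model and the estimators are described in §2. In §3 we introduce the weak spaces and prove the covering lemma which produces the blocks. Its main ingredient is the theorem of Park and Pham [16] on selector processes. Universality is proved in §4, and §5 discusses white noise. Formula (1) is proved in §6.

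## 2 Models and thresholding estimators

We observe
$$Y_i=f_i+\sigma\xi_i,\qquad i\ge1,\qquad \sigma=n^{-1/2},\quad n\ge3 .$$
A *noise* is a random sequence $\xi$ such that $\mathbb E\exp\langle u,\xi\rangle\le\exp(\|u\|_2^2/2)$ for every finitely supported $u$. Its coordinates need not be independent. White noise, that is, a sequence of independent $N(0,1)$ variables, is denoted by $Z$.

An estimator $\hat f=(\hat f_n)$ is a sequence of measurable functions of $Y$. We fix $s\ge1$ and put
$$R_n(\hat f,f)=\sup_\xi\big(\mathbb E\|\hat f_n-f\|^s\big)^{1/s}.$$
A *rate* is a sequence $r_n=n^{-\alpha}(\log n)^\tau$ with $0<\alpha<1/2$ and $\tau\in\mathbb R$. The maximal space is
$$\mathcal M(\hat f,r)=\{f\in V: R_n(\hat f,f)=O(r_n)\}.$$

### 2.1 General thresholding estimators

A *block system* is a family of finite nonempty sets $I$ of indices, with weights such that
$$w(I)\ge|I|,\qquad \sum_Ie^{-w(I)}\le1 .$$
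The blocks may overlap. Put
$$N_n(g)=\sup_I\frac{\|g_I\|_2}{\sigma\sqrt{w(I)+\log n}},\qquad b_n(f)=\sup\{\|g\|:\ |g|\le|f|,\ N_n(g)\le1\}. \tag{2}$$
Thus $b_n(f)$ is the size of the largest part of $f$ which is below the threshold on every block.

Let $\kappa=\sqrt{8s}$. Let $\Lambda_n$ be the union of the finitely many blocks with $w(I)\le n^2$, and let $y=Y_{\Lambda_n}$. The *block thresholding estimator* $\tilde f_n$ is defined as follows.

1. Among the sets $S\subset\Lambda_n$ whose discarded part satisfies $N_n(y-y_S)\le2\kappa$, choose a set $S_1$ minimizing $b_n(y_S)$.
2. Among the sets $T\subset S_1$ with $N_n(y_T)\le2\kappa$, choose one maximizing $\|y_T\|$. Put $S=S_1\setminus T$.
3. Put $\tilde f_n=y_S$ if $\|y_S\|\le n$, and $\tilde f_n=0$ otherwise.

Ties are broken by smallest cardinality, and then in a fixed order. Each empirical coefficient is either kept or set to zero. Step 2 is not needed for the upper bounds. Its purpose is to make the maximal space exactly computable.

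### 2.2 Examples

If the blocks are the singletons, with $w(\{i\})=1+2\log i$, steps 1 and 2 give ordinary hard thresholding. Here $b_n(f)=\||f|\wedge t\|$, with $t_i\asymp\sqrt{\log(ni)/n}$. For the $L_p$ loss this is the quantity behind the weak Besov spaces of [7]. The slow growth of $t_i$ takes the place of their basic smoothness condition.

If the blocks form a partition, as in global thresholding or in the method of [11], and the loss is $L_2$, then
$$b_n(f)^2=\sum_I\min\Big(\|f_I\|_2^2,\frac{w(I)+\log n}n\Big).$$
The two systems of §1.2 are examples with overlapping blocks.

## 3 Weak spaces and a covering result

The weak space of a block system is
$$\mathcal W(r)=\{f\in V: b_n(f)=O(r_n)\}.$$

**Lemma 1.** *The functional $b_n(f)$ is nondecreasing in $|f|$, subadditive, and at most $\|f\|$. If $|g|\le|f|$, then $\|g\|\le\max(1,N_n(g))\,b_n(f)$. In particular $\mathcal W(r)$ is a solid linear space.*

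*Proof.* If $|g|\le|f|+|f'|$, then $|g|\le|g|\wedge|f|+|g|\wedge|f'|$, and $N_n$ of each term is at most $N_n(g)$. This gives subadditivity. For the bound on $\|g\|$, divide $g$ by $\max(1,N_n(g))$. The rest is immediate. $\square$

The next lemma is, for equal probabilities, the theorem of Park and Pham [16], conjectured by Talagrand. For a function $\lambda$ on a finite set we write $\lambda(S)=\sum_{a\in S}\lambda_a$.

**Lemma 2.** *There is an absolute constant $L\ge1$ with the following property. Let $A$ be a finite set, and let $\mathbf A$ contain each $a\in A$ independently with probability $p_a\in(0,1)$. Assume that the $p_a$ are all equal, or are all powers of $1/2$. Given finitely many nonnegative functions $\lambda$ on $A$, put $\mu=\mathbb E\max_\lambda\lambda(\mathbf A)$. Then there is a family $\mathcal G$ of subsets of $A$ such that*
$$\sum_{G\in\mathcal G}\prod_{a\in G}p_a\le\frac12$$
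*and every $S$ with $\max_\lambda\lambda(S)>L\mu$ contains a member of $\mathcal G$.*

*Proof.* We reduce the second case to the first by cloning, a device also used in [17]. Let $p_*=\min p_a$, and replace each $a$ by $p_a/p_*$ copies. A section $\pi$ chooses one copy of each $a$. Apply the first case, with probability $p_*$, to all functions obtained by carrying some $\lambda$ to some section and extending by zero.

Some copy of $a$ is selected with probability at most $p_a$, so the new expected maximum is at most $\mu$. Let $\mathcal G'$ be the resulting family. For every section $\pi$, the family $\{G:\pi(G)\in\mathcal G'\}$ has the required covering property. For uniformly random $\pi$, the expectation of its sum is at most $\sum_{G'\in\mathcal G'}p_*^{|G'|}\le1/2$. $\square$

Call a random sequence $X$ *hidden* if it takes finitely many values, all finitely supported, and can be coupled with white noise so that $0\le X\le\sigma|Z|$.

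**Lemma 3.** *Let $\rho(g)\in[0,\infty]$ be defined for finitely supported $g$ and nondecreasing in $|g|$. Suppose that, for some $s\ge1$,*
$$\mathbb E\|X\|^s\le\mathbb E\rho(X)^s\quad\text{for every hidden }X. \tag{3}$$
*Then there is a block system with $\sum e^{-w(I)}\le1/2$ such that, for every finitely supported $g$,*
$$\|g_I\|_2^2\le\sigma^2w(I)/4\ \text{ for all blocks }I\quad\Longrightarrow\quad\|g\|\le C\rho(g). \tag{4}$$
*The constant $C$ is absolute.*

*Proof.* By scaling, take $\sigma=1$. Put $D=4L+1$. A finitely supported $h$ is *dyadic* if its nonzero entries belong to $\{1,2,4,\dots\}$. It is *bad* if, in addition, $\|h\|>4LD\rho(h)$. We claim that there is a family $\mathcal G$ of dyadic sequences such that
$$\sum_{v\in\mathcal G}16^{-\|v\|_2^2}\le\frac12,\qquad\text{and every bad }h\text{ has a restriction }h_I\in\mathcal G. \tag{5}$$

*Step 1: a selector process.* Fix $d$ and let $A=\{1,\dots,d\}\times\{0,\dots,d\}$, with $p_{(i,l)}=16^{-4^l}$. Represent a dyadic $h$ by $A_h=\{(i,l):h_i=2^l\}$, so that
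$$\prod_{a\in A_h}p_a=16^{-\|h\|_2^2}.$$
For now we consider only the bad $h$ with $A_h\subset A$. We may assume that there is one, so $\rho(0)<\infty$.

Each such $h$ has a nonnegative norming functional $\varphi$: thus $\langle\varphi,h\rangle=\|h\|$ and $\langle\varphi,|g|\rangle\le\|g\|$ for all $g$. Put $\lambda^h_{(i,l)}=\varphi_ih_i/\|h\|$ on $A_h$, and $\lambda^h=0$ elsewhere. Then $\lambda^h(A_h)=1$. Let
$$\Omega=\{\max_h\lambda^h(\mathbf A)>1/(4L)\}.$$
On $\Omega$, choose a maximizing $h$ and let $X$ be the restriction of $h$ represented by $A_h\cap\mathbf A$. Off $\Omega$, put $X=0$. On $\Omega$ we have
$$\|X\|\ge\lambda^h(\mathbf A)\|h\|>D\rho(h)\ge D\rho(X)\ge D\rho(0). \tag{6}$$

*Step 2: $X$ is hidden.* We have $X_i\le H_i:=\max\{2^l:(i,l)\in\mathbf A\}$, with $H_i=0$ if there is no such $l$. The $H_i$ are independent. For $x=2^l$,
$$P(H_i\ge x)\le2\cdot16^{-x^2}\le\frac{e^{-x^2/2}}{3x}\le P(|Z_i|\ge x).$$
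Hence there is a coupling with $H_i\le|Z_i|$ for all $i$.

*Step 3: the cover.* By (3) and (6),
$$\mathbb E\|X\|^s\le D^{-s}\mathbb E\|X\|^s+\rho(0)^s .$$
If $P(\Omega)>0$, then (6) also gives $\mathbb E\|X\|^s>D^s\rho(0)^sP(\Omega)$. It follows that $(D^s-1)\rho(0)^sP(\Omega)<\rho(0)^s$. In all cases $P(\Omega)\le1/(4L)$.

Since $\lambda^h(\mathbf A)\le1$, we obtain $\mu\le1/(2L)$. Therefore $\lambda^h(A_h)>L\mu$, and Lemma 2 applies to every $A_h$. After removing the members of the cover which lie in no $A_h$, we have a family $\mathcal G_d$ satisfying (5) for the bad sequences under consideration.

There are countably many dyadic sequences, so along a subsequence of $d$ the indicators of $\mathcal G_d$ converge pointwise. The limit family satisfies the sum bound by Fatou's lemma. It has the covering property because each $h$ has only finitely many restrictions. This proves (5).

*Step 4: the blocks.* The blocks are the supports of the members of $\mathcal G$, with
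$$w(I)=\log16\cdot\min\{\|v\|_2^2:v\in\mathcal G,\ \operatorname{supp}v=I\}.$$
They are nonempty, $w(I)\ge|I|$, and $\sum e^{-w(I)}\le1/2$.

Let $g$ satisfy the premise of (4). Write $g=g'+g''$, where $g'$ consists of the entries of modulus less than $1$. The sequence $X_i=|g'_i|\mathbf 1\{|Z_i|\ge1\}$ is hidden, and $\mathbb EX\ge|g'|/4$. Jensen's inequality and (3) give $\|g'\|\le4\rho(g)$.

Let $h$ be dyadic with $h\le|g''|\le2h$. If $h$ were bad, (5) would give a block with $\|g_I\|_2^2\ge w(I)/\log16>w(I)/4$. So $h$ is not bad, and $\|g''\|\le8LD\rho(g)$. $\square$

## 4 Results in the case of unconditional norms

### 4.1 Results in the general setting

**Theorem 1.** *For every block system and every rate,*
$$\mathcal M(\tilde f,r)=\mathcal W(r).$$
*Moreover, if $n\ge\max(\|f\|_2^2,19\kappa\|f\|)$, then*
$$R_n(\tilde f,f)\le18\kappa\,b_n(f)+2/n. \tag{7}$$

**Theorem 2.** *Let $\hat f^1,\hat f^2,\dots$ be arbitrary estimators. There is one block system with the following two properties.*

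*(a) For each $q$ there is $n_q$ such that, for all $n\ge n_q$, $0<\eta\le1$ and $f\in V$,*
$$b_n(f)\le\frac C{\sqrt\eta}\Big(\sup_{|g|\le|f|}R_n(\hat f^q,g)+n^\eta R_n(\hat f^q,0)\Big), \tag{8}$$
*where $C$ is absolute.*

*(b) Suppose that $q$ and the rate $r$ satisfy the non-saturation condition*

> (NS) *for every finitely supported $h$ there is $\eta>0$ such that $R_n(\hat f^q,h)=O(n^{-\eta}r_n)$.*

*Then every solid subset of $\mathcal M(\hat f^q,r)$ is contained in the linear space $\mathcal W(r)=\mathcal M(\tilde f,r)$.*

**Remarks.**

(R1) A single estimator $\tilde f$ thus achieves each such rate on the linear span of all these solid sets. In particular, the solid maximal spaces of countably many procedures can be merged without loss. No uniformity of the risk over the solid set is assumed in (b).

(R2) Condition (NS) holds for all rates if finite expansions are estimated at a nearly parametric rate, as they are by the usual adaptive methods. It is superfluous when $\|\cdot\|\le C\|\cdot\|_2$, in particular for $L_p$ with $1<p\le2$. For the other losses, see §4.4.

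### 4.2 Proof of Theorem 1

#### 4.2.1 The upper bound

Let $\xi$ be a noise and $Z$ an independent white noise. Then
$$\mathbb Ee^{\|\xi_I\|_2^2/4}=\mathbb Ee^{\langle Z_I,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|Z_I\|_2^2/4}=2^{|I|/2}\le e^{w(I)/2}. \tag{9}$$
By Markov's inequality and summation over the blocks, $N_n(\sigma\xi)\le\kappa$ outside an event of probability at most $n^{-\kappa^2/4}=n^{-2s}$. On that event the error is at most $2n$, which accounts for the term $2/n$.

Suppose that $N_n(\sigma\xi)\le\kappa$, and let $S_0=\{i\in\Lambda_n:|f_i|\ge\sigma|\xi_i|\}$. Then
$$|y_{S_0}|\le2|f|,\qquad|y-y_{S_0}|\le2\sigma|\xi|. \tag{10}$$
So $S_0$ competes in step 1. The final set $S$ therefore satisfies $b_n(y_S)\le2b_n(f)$ and $N_n(y-y_S)\le4\kappa$.

A block which meets $\Lambda_n^c$ has weight greater than $n^2$, so $N_n(f_{\Lambda_n^c})\le1$. The error
$$e=y_S-f=\sigma\xi_{\Lambda_n}-(y-y_S)-f_{\Lambda_n^c}$$
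thus satisfies $N_n(e)\le6\kappa$ and $|e|\le|y_S|+|f|$. Lemma 1 gives $\|e\|\le18\kappa b_n(f)$. In particular $\|y_S\|\le19\kappa\|f\|\le n$, so $\tilde f_n=y_S$. This proves (7), and hence $\mathcal W(r)\subset\mathcal M(\tilde f,r)$.

#### 4.2.2 The converse

Take the zero noise. Let $J$ be any set with $N_n(f_J)\le1$. Then $J\cap S_1$ competes in step 2, so
$$\|f_J\|\le\|f_{S_1^c}\|+\|f_T\|\le2R_n(\tilde f,f). \tag{11}$$

Put $c(n)=\sqrt{\log n/n}$ and fix $a\in(2\alpha,1)$. For $3\le k\le n$ we have
$$N_k\le\frac{c(n)}{c(k)}N_n,\qquad r_k\le C\Big(\frac{c(k)}{c(n)}\Big)^ar_n. \tag{12}$$

Let $f\in\mathcal M(\tilde f,r)$, and let $|g|\le|f|$ with $N_n(g)\le1$. For $l\ge0$ put
$$J_l=\{i:2^{-l-1}|f_i|<|g_i|\le2^{-l}|f_i|\},$$
so that $N_n(f_{J_l})\le2^{l+1}$. We claim that $\|f_{J_l}\|\le C_f2^{la}r_n$.

If $c(3)<2^{l+1}c(n)$, this follows from $\|f_{J_l}\|\le\|f\|$ and (12) with $k=3$. Otherwise let $k$ be the largest integer with $c(k)\ge2^{l+1}c(n)$. Then $c(k)\le2^{l+2}c(n)$ and $N_k(f_{J_l})\le1$. The claim follows from (11), applied with $k$ in place of $n$, and (12).

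Consequently $\|g\|\le\sum_l2^{-l}\|f_{J_l}\|\le C_f'r_n$, and $f\in\mathcal W(r)$. $\square$

### 4.3 Proof of Theorem 2

#### 4.3.1 What an estimator cannot see

Let $R_n^\circ\le R_n$ be the risk in which the supremum is restricted to the noises $(\xi+Z)/\sqrt2$, with $\xi$ a noise independent of $Z$. White noise is one of them.

**Lemma 4.** *Fix an estimator $\hat f$ and $n$, and put $\rho(g)=\sup_{|g'|\le|g|}R_n^\circ(\hat f,g')$. Then $3\rho$ satisfies (3). Moreover, for finitely supported $g$,*
$$\|g\|\le4\rho(g)+8e^{n\|g\|_2^2}\rho(0). \tag{13}$$

*Proof.* Let $X$ be hidden, and obtain $U$ by giving its coordinates independent random signs. Then
$$\mathbb Ee^{\langle u,U\rangle}=\mathbb E\prod_i\cosh(u_iX_i)\le\mathbb E\prod_i\cosh(\sigma u_iZ_i)=e^{\sigma^2\|u\|_2^2/2},$$
so $U/\sigma$ is a noise. Take an independent copy $U'$ and an independent white noise $Z'$, and put
$$Y=(U+U'+\sigma Z')/\sqrt2 .$$
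Given $U$, this is an observation of $U/\sqrt2$ with a noise allowed in $R_n^\circ$. Given $U'$, it is such an observation of $U'/\sqrt2$. Jensen's inequality and the triangle inequality through $\hat f_n(Y)$ give
$$(\mathbb E\|X\|^s)^{1/s}\le(\mathbb E\|U-U'\|^s)^{1/s}\le2\sqrt2\,(\mathbb E\rho(X)^s)^{1/s}.$$

Inequality (13) is a two-point bound of the type in [6]. Suppose that $\|g\|>4\rho(g)$, and let $E=\{\|\hat f_n\|\ge\|g\|/2\}$. In white noise, $P_g(E)\ge1/2$ and $P_0(E)\le2\rho(0)/\|g\|$. The Cauchy–Schwarz inequality gives $P_g(E)^2\le e^{n\|g\|_2^2}P_0(E)$, and (13) follows. $\square$

#### 4.3.2 Construction of the blocks and proof of (a)

Enlarge the list of estimators by all translates $Y\mapsto\hat f^q_n(Y+h)-h$, where $h$ is finitely supported with rational entries. The list is still countable, and we again index it by $q$.

For each $n$ and $q$, Lemmas 3 and 4 give a block system $w_{n,q}$. If $J$ is a finite nonempty union of its blocks, let $w^*_{n,q}(J)$ be the least total weight of a subfamily with union $J$. Then $w^*_{n,q}(J)\ge|J|$ and
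$$\sum_Je^{-w^*_{n,q}(J)}\le\prod_I\big(1+e^{-w_{n,q}(I)}\big)-1\le e^{1/2}-1<1 .$$

Our system consists of all these unions, with weights $w^*_{n,q}(J)+2\log n+q$, and of all singletons $\{i\}$, with weights $2+2\log i$. A set which occurs several times receives its least weight. Then
$$\sum e^{-w}\le\sum_{q\ge1}e^{-q}\sum_{n\ge3}n^{-2}+e^{-2}\pi^2/6<1 .$$
For $n\ge e^q$ we also have
$$w(J)+\log n\le w^*_{n,q}(J)+4\log n. \tag{14}$$

Fix such $n$ and $q$, with the corresponding $\rho$. Let $g$ be finitely supported, with $|g|\le|f|$ and $N_n(g)\le1$, and put $g'=\sqrt{\eta/8}\,g$. Start with $J=\emptyset$. As long as some block $I$ of the system $w_{n,q}$ satisfies
$$n\|g'_{I\setminus J}\|_2^2>w_{n,q}(I)/4,$$
add it to $J$. This process stops, since $g$ has finite support. At the end, (4) gives $\|g'_{J^c}\|\le C\rho(f)$.

If $J\ne\emptyset$, the construction gives $w^*_{n,q}(J)\le4n\|g'_J\|_2^2$. From $N_n(g)\le1$ and (14),
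$$n\|g'_J\|_2^2\le\frac\eta8\big(w^*_{n,q}(J)+4\log n\big)\le\frac n2\|g'_J\|_2^2+\frac\eta2\log n .$$
Thus
$$n\|g'_J\|_2^2\le\eta\log n, \tag{15}$$
and (13) gives $\|g'_J\|\le4\rho(f)+8n^\eta\rho(0)$.

Adding the two bounds proves (8), even with $R_n^\circ$ in place of $R_n$. Finitely supported $g$ suffice, by the definition of the norm.

#### 4.3.3 Proof of (b)

Let $f$ belong to a solid subset of $\mathcal M(\hat f^q,r)$. The box $[f]=\{g:|g|\le|f|\}$ is compact in $\ell_2$, and its topology is the product topology.

The function $g\mapsto R_n^\circ(\hat f^q,g)$ is lower semicontinuous on $[f]$. Indeed, for each noise $(\xi+Z)/\sqrt2$, the Cameron–Martin formula writes the expected loss at $g$ as an expectation under the signal $0$, with a positive likelihood ratio which is continuous in probability in $g$. The norm is lower semicontinuous under coordinatewise convergence. Fatou's lemma applies, and a supremum of lower semicontinuous functions is lower semicontinuous.

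The closed sets
$$F_M=\{g\in[f]:R_n^\circ(\hat f^q,g)\le Mr_n\text{ for all }n\ge M\},\qquad M=1,2,\dots,$$
cover $[f]$. By Baire's theorem one of them has nonempty interior. So there are $d$ and a rational $h$ supported in $\{1,\dots,d\}$ such that $h+[f']\subset F_M$, where $f'=f_{\{i>d\}}$.

Apply (8), with $R_n^\circ$, to the translate of $\hat f^q$ by $h$. By (NS) we obtain $b_n(f')=O(r_n)$. Since the singletons are blocks, $b_n(f-f')=O(c(n))=O(r_n)$. Hence $f\in\mathcal W(r)$. $\square$

If $\|\cdot\|\le C\|\cdot\|_2$, then (15) bounds $\|g'_J\|$ by $Cc(n)$ directly. This justifies (R2).

### 4.4 When the condition (NS) is not necessary

Condition (NS) pays for the term $\log n$ in (2), which lets one estimator serve all rates. For a single rate, both can be dispensed with. In this subsection $N$ and $b$ denote the functionals (2) without the term $\log n$. Lemma 1 still applies to them.

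**Theorem 3.** *Let $K\subset\mathbb R^d$ be nonempty, bounded and solid. The following quantities are equivalent, with constants depending only on $s$:*
$$R(K)=\inf_{\hat f}\sup_{f\in K}R_n(\hat f,f),\qquad Q(K)=\mathbb E\sup_{f\in K}\big\||f|\wedge\sigma|Z|\big\|,\qquad B(K)=\inf_w\sup_{f\in K}b(f).$$
*The last infimum is over block systems. The minimax risk is attained, up to a constant, by the block thresholding rule (16) below.*

Thus the minimax risk is, up to constants, the expected size of the largest element of $K$ which fits under the noise. Since $Q$ is subadditive, it follows that $R(K+K')\le C(R(K)+R(K'))$ for solid sets.

*Proof.* The supremum of $\mathbb E\|X\|$ over hidden $X$ with values in $K$ equals $Q(K)$. To see this, round $|f|\wedge\sigma|Z|$ down to a fine grid and take a maximizer over $f\in K$. Lemma 4 therefore gives $Q(K)\le3R(K)$.

Next apply Lemma 3 with exponent $1$, taking $\rho=Q(K)$ on $K$ and $\rho=\infty$ elsewhere. If $g\in K$ and $N(g)\le1$, then (4) applies to $g/2$. Hence $B(K)\le CQ(K)$.

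Finally, fix a block system and a number $B>0$. With $y=Y$, keep the coefficients in a set $S$ which minimizes
$$b(y_S)/B+N(y-y_S). \tag{16}$$
Suppose that $b(f)\le MB$, and put $\nu=N(\sigma\xi)$. By (10), the minimum is at most $2M+2\nu$. As in §4.2.1, Lemma 1 gives
$$\|y_S-f\|\le(1+2M+3\nu)(3M+2\nu)B. \tag{17}$$
By (9) and $w\ge1$, we have $P(\nu>x)\le e^{3/2-x^2/4}$ for $x^2\ge6$. Taking $M=1$ and any $B>\sup_Kb$ proves $R(K)\le C_sB(K)$. $\square$

**Corollary.** *Let $\hat f$ be any estimator and $r$ any rate. A rule of the form (16), with blocks depending on $n$, achieves the rate $r$ on a linear space containing every solid subset of $\mathcal M(\hat f,r)$.*

*Proof.* For each $n$, use the blocks of all the systems $w_{n,q}$ of §4.3.2, with weights $w_{n,q}+q\le(1+q)w_{n,q}$, together with the singletons as before. For $f$ and $f'$ as in §4.3.3, (4) and scaling give $b(f')=O(r_n)$, while $b(f-f')=O(n^{-1/2})$. So $f$ belongs to the linear space $\{b=O(r_n)\}$.

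Apply (16) to $y=Y_{\Lambda_n}$ with $B=r_n$. For large $n$ we have $N(f_{\Lambda_n^c})\le1$, and the term $1$ in (17) allows for this tail. Thus (17) gives the rate on the whole linear space. $\square$

## 5 Examples in the white noise model

### 5.1 The $L_2$ loss

Let $\|\cdot\|=\|\cdot\|_2$ and $s=2$. Then *Theorems 2 and 3 remain true when the competing estimators are judged in white noise only.*

The proofs used the other noises only in the first assertion of Lemma 4. Take $\sigma=1$ and $U$ as in that proof, and let $Y=U/\sqrt2+Z'$. The mutual information of $U$ and $Y$ is at most $\mathbb E\|U\|_2^2/4$. Since $U$ is a noise, the variational formula for relative entropy gives
$$\|\mathbb E(U|Y)\|_2^2\le2\,\mathrm{KL}(P_{U|Y},P_U).$$
Hence $\mathbb E\|\mathbb E(U|Y)\|_2^2\le\mathbb E\|U\|_2^2/2$. The Bayes risk for $U/\sqrt2$ is then at least $\mathbb E\|X\|_2^2/4$. This gives (3) for $3\rho$, with $\rho$ now defined from the white noise risk.

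### 5.2 A weighted $\ell_1$ loss

For general norms, Theorem 3 is false in white noise alone. The reason is that an estimator can exploit exact knowledge of the energy of the noise.

Take $\sigma=s=1$ and a large integer $t$. Choose $m$ with $P(\max_{i\le m}|Z_i|\ge t)\ge1/2$. Consider a tree whose nodes at depth $j\le t$ are the sequences $v=(u_1,\dots,u_{j-1})$, with $u_i\in\{1,\dots,m\}^{k_i}$. Each node at depth $j$ carries a $k_j\times m$ array of coordinates, which have weight $1/(tk_j)$ in an $\ell_1$ norm.

A path $(u_1,\dots,u_t)$ marks, in its node at depth $j$, the entry $u_j(l)$ of each row $l$. Let $K$ consist of the vectors bounded by $t$ and supported on the marked entries of some path. Choosing successively the largest noise entry in each row shows that $Q(K)\ge t/2$.

In white noise, the statistic $\|Y_v\|_2^2-k_jm$ has mean $\|f_v\|_2^2$ and variance at most $k_j(2m+4t^2)$. The number of nodes at depth $j$ does not depend on $k_j$. So if the $k_j$ grow fast enough, then with probability at least $1-1/t$ each statistic differs from its mean by less than $k_j/2$.

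Find a deepest node whose statistic is at least $k_j/2$. At smaller depths, keep the entries which this node specifies, clipped to $[-t,t]$. Set all other entries to zero, and return zero if there is no such node.

On the good event the selected node lies on the true path. The smaller depths contribute at most $1$ to the expected error, and its own depth at most $1$. At each greater depth, or at every depth if no node is selected, $\|f_v\|_2^2\le k_j$, which contributes at most $1/t$. Off the good event the error is at most $2t$. The white noise minimax risk is therefore at most $5$, while $Q(K)\ge t/2$.

## 6 $L_p$-loss without solidity

### 6.1 Statement of the result

The loss is now the norm of $L_p[0,1]$, $1\le p<\infty$. For $\varphi\in L_2$ we write $Y(\varphi)=\langle f,\varphi\rangle+\sigma\xi(\varphi)$. The series defining $\xi(\varphi)$ converges in mean square, and almost surely along a subsequence which depends only on $\varphi$. Thus $Y(\varphi)$ is a statistic, and $\xi(\varphi)$ is subgaussian with parameter $\|\varphi\|_2$.

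**Theorem 4.** *Let $0<\alpha<1/2$ and $1/\beta=1/\alpha+|p-2|$.*

*(a) Suppose that, in white noise, some estimator satisfies $\mathbb E\|\hat f_n-f\|_p=O(n^{-\alpha})$ for each $f$ in a set $\mathcal A\subset L_\infty$. Then some estimator has risk $R_n=O(n^{-\beta})$ at every function in the linear span of $\mathcal A$.*

*(b) There is a bounded set $\mathcal A\subset L_\infty$ on which some estimator has risk $R_n\le Cn^{-\alpha}$, and which has the following property. For every estimator there are $f,g\in\mathcal A$ such that, in white noise with signal $f+g$,*
$$\limsup_n\ n^\beta\,\mathbb E\|\hat f_n-(f+g)\|_p>0 .$$

For $p\ne2$, no maximal space for the rate $n^{-\alpha}$ which contains this set $\mathcal A$ is linear. The nonlinearity suspected in [7] therefore occurs, and no change of method removes it.

### 6.2 Proof of Theorem 4

Put $\gamma=1/\alpha-\min(p,2)>0$, so that $1/\beta=\gamma+\max(p,2)$.

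#### 6.2.1 Proof of (a)

We bound the entropy by Fano's inequality, as in [18], and then use a minimum distance estimator of the type introduced by Yatracos [19]. Entropy means the logarithm of the $L_p$ covering number.

Let $K_M$ be the set of $f\in\mathcal A$ with $\|f\|_\infty\le M$ and expected error at most $Mn^{-\alpha}$ for all $n\ge M$. Consider a $\delta/2$-separated subset of $K_M$ lying in a ball of radius $\delta$. For a suitable $n\asymp\delta^{-1/\alpha}$, the estimator identifies each of its elements with probability at least $3/4$. The pairwise Kullback divergences are
$$\frac n2\|f-f'\|_2^2\le C_Mn\delta^{\min(p,2)}\le C_M'\delta^{-\gamma}.$$
By Fano's inequality, the logarithm of the cardinality of this subset is $O(\delta^{-\gamma})$. Summing over dyadic radii shows that $K_M$ has $\delta$-entropy $O(\delta^{-\gamma})$.

The same is then true of
$$K_M'=\Big\{\sum_{i\le M}c_if_i:\ |c_i|\le M,\ f_i\in K_M\Big\}.$$
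Choose $\lambda_M>0$ so small that $\lambda_MK_M'$ is bounded by $2^{-M}$ in $L_\infty$ and has $\delta$-entropy at most $\delta^{-\gamma}$ for all $\delta$. The set $K^*=\bigcup_M\lambda_MK_M'$ is bounded by $1$. It has $\delta$-entropy $O(\delta^{-\gamma})$, because the terms with $2^{-M}\le\delta$ lie in a single ball. Every $f$ in the span of $\mathcal A$ belongs to $k_0K^*$ for some integer $k_0$.

Let $\delta=n^{-\beta}$, and let $\mathcal N\subset K^*$ be a $\delta$-net with $\log|\mathcal N|\le C\delta^{-\gamma}$. The candidates are the pairs $(k,g)$ with $1\le k\le n$ and $g\in k\mathcal N$. For each nonzero difference $h=g-g'$ of candidates such that $\|h\|_p\ge\delta\|h\|_\infty$, form the test function
$$\varphi=\operatorname{sign}(h)\,|h|^{p-1}/\|h\|_p^{p-1}.$$
It has norm $1$ in the dual of $L_p$, and $\langle h,\varphi\rangle=\|h\|_p$. For $p\le2$ we have $\|\varphi\|_2\le1$. For $p>2$,
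$$\|\varphi\|_2^2\le(\|h\|_\infty/\|h\|_p)^{p-2}\le\delta^{2-p}.$$

Write $|\cdot|_*$ for the largest modulus of the pairing with a test function. Then $|h|_*\le\|h\|_p$ for all $h$, and any two candidates satisfy
$$\|g-g'\|_p\le|g-g'|_*+(k+k')\delta. \tag{18}$$
The logarithm of the number of test functions is $O(\delta^{-\gamma})$. So $\zeta=|\sigma\xi|_*$ satisfies
$$(\mathbb E\zeta^s)^{1/s}\le Cn^{-1/2}\,\delta^{1-\max(p,2)/2}\,\delta^{-\gamma/2}=C\delta .$$

Let $(\hat k,\hat g)$ minimize $|Y-g|_*+k\delta$ over the candidates. For $n\ge k_0$ there is a candidate $(k_0,g_0)$ with $\|f-g_0\|_p\le k_0\delta$, and its criterion is at most $\zeta+2k_0\delta$. By (18),
$$\|\hat g-f\|_p\le2\zeta+5k_0\delta .$$
This proves (a).

#### 6.2.2 Proof of (b)

We write the same signs in two places, where they have the same weight in $L_p$ but different visibility in the noise.

Let $\delta_j=2^{-j/\gamma}$, and choose $j_0$ with $\sum_{j\ge j_0}\delta_j^p\le1/2$. For $j\ge j_0$ and $1\le k\le2^j$, consider two kinds of atoms:

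- $\delta_j$ times the $\pm1$-valued Haar function on the $k$-th dyadic interval of length $2^{-j-1}$ in $[0,1/2]$;
- the indicator of an interval of length $\delta_j^p2^{-j}$ in $[1/2,1]$, all these intervals being disjoint.

All the atoms are orthogonal, and those at a given level have disjoint supports. The $p$-th power of the $L_p$ norm of each atom is of order $\delta_j^p2^{-j}$. The squared $L_2$ norms are $\delta_j^{2+\gamma}/2$ for the first kind and $\delta_j^{p+\gamma}$ for the second. We may therefore name the two kinds $a_{jk}$ and $a'_{jk}$ so that
$$\|a_{jk}\|_2^2\asymp\delta_j^{1/\alpha},\qquad\|a'_{jk}\|_2^2\asymp\delta_j^{1/\beta}.$$
For a sequence of signs $\omega$, put $G_\omega=\sum\omega_{jk}a_{jk}$ and $H_\omega=\sum\omega_{jk}a'_{jk}$. Let
$$\mathcal A=\{G_\omega+\epsilon H_\omega:\ \omega\text{ a sequence of signs},\ \epsilon\in\{0,1\}\}.$$
This set is bounded in $L_\infty$.

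*Estimation on $\mathcal A$.* Estimate $\epsilon$ by comparing $|Y(a'_{j_01})|$ with $\|a'_{j_01}\|_2^2/2$. The probability of error is at most $2e^{-cn}$. Estimate $\omega_{jk}$ by the sign of $Y(a_{jk})$, and substitute these estimates.

The proportion $x_j$ of wrong signs at level $j$ has expectation at most $\exp(-cn\delta_j^{1/\alpha})$. It causes an error of at most $C\delta_jx_j^{1/p}$. Hence the risk is at most
$$Ce^{-c'n}+C\sum_j\delta_j\exp(-c'n\delta_j^{1/\alpha})\le Cn^{-\alpha}.$$

*Estimation of sums.* Every $H_\omega$ is the sum of the two elements $G_\omega+H_\omega$ and $G_{-\omega}$ of $\mathcal A$. Take independent uniform signs, observe $H_\omega$ in white noise, and let $n_j=\lceil\delta_j^{-1/\beta}\rceil$.

Given any estimator, guess $\omega_{jk}$ by the sign of $\langle\hat f_{n_j},a'_{jk}\rangle$, and let $x_j$ now be the proportion of wrong guesses. Hölder's inequality on the support of each wrongly guessed atom gives
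$$\|\hat f_{n_j}-H_\omega\|_p\ge c\delta_jx_j^{1/p}\ge c\delta_jx_j .$$
Since $n_j\|a'_{jk}\|_2^2\le2$, each guess is wrong with probability at least $c_0=P(Z_1>\sqrt2)$. As $x_j\le1$, the reverse Fatou lemma gives
$$\mathbb E\limsup_j\mathbb E(x_j\mid\omega)\ge c_0 .$$
For some $\omega$ this upper limit is positive. Since $\delta_j\ge n_j^{-\beta}$, this proves (b). $\square$

## 7 Concluding remarks

Theorems 1 and 2 show that the form of the spaces found in [7] is general. Below saturation, a solid set can be estimated at a given rate if and only if it lies in the weak space of some block system. On solid sets, the comparison of nonlinear methods thus reduces to the comparison of weights $w$.

Theorem 4 describes what happens outside this setting. One part of a function may serve as a key to another part, and addition can erase the key. Solidity excludes this, because it already allows the key to be erased.

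The blocks of Theorem 2 come from an existence theorem, and we make no claim about the cost of finding them or of computing $\tilde f$. We also do not know whether Theorem 2 remains true for $p\ne2$ when the rate is required only for noises with independent coordinates.
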